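\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vc}{\operatorname{vc}}

\title{A Sample-Size Ceiling for In-Context Learning\\ in One-Layer Transformers with Unstructured Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an unstructured prompt, the input and the label of an example occupy different tokens. Xing et al.\ \cite{xing} showed that one softmax head with restricted weights cannot learn linear regression in context from such prompts, and concluded that two layers are needed. We determine how far this failure extends. One attention layer with $H$ heads never has smaller risk than the Bayes predictor given $O(H\log 2H)$ examples. This holds for every prompt length, embedding dimension, positional encoding and choice of real weights, and at every noise level, including zero. Conversely, $H$ heads can approximate a gradient step on $H-1$ examples. Thus halving the noiseless risk in dimension $d$ takes between $\Omega(d/\log d)$ and $d+3$ heads. At a fixed positive noise level, the optimal risk with $D$ examples is $d/(d+\min\{H,D\})$ up to a factor $O(\log 2H)$. With an output MLP, the total value dimension takes the place of $H$. The lower bounds follow from a sharp result about arbitrary predictors: VC dimension $V$ across the split between inputs and labels is worth at most $O(V)$ examples.
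\end{abstract}

\section{Introduction}

Transformers can infer a task from demonstrations placed in the prompt, an ability known as in-context learning (ICL). Linear regression is the usual test case \cite{garg}. Most of the theory stores each example $(x_i,y_i)$ in a single token. One linear attention head can then take a gradient step on all $D$ examples, which gives risk $O(d/D)$ in dimension $d$ \cite{oswald,zhang}.

Xing et al.\ \cite{xing} study the more realistic unstructured prompt
\[
E_2=\begin{bmatrix}
x_1&0&x_2&0&\ldots&x_D&0&x_q\\
0&y_1&0&y_2&\ldots&0&y_D&0
\end{bmatrix}.
\]
Their Theorem 1 states that one attention layer has risk $\Theta(1)$ on this prompt. Their Theorems 5 and 6 recover $O(d/D)$ with two layers and positional encoding (PE). This separation leaves two questions open.

\paragraph{Positional encoding and large weights} The one-layer theorem assumes no PE, no input embedding, and a bounded key-query matrix with two zero blocks. Their Proposition 1 and their experiments indicate that PE does not help. However, $x_i$ and $y_i$ do interact within a single layer, through the softmax denominator. With unbounded weights and a long prompt, that one real number can carry arbitrarily many bits about the data.

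\paragraph{Multiple heads and MLPs} The theorem concerns one head and a linear readout. It does not say whether more heads or an MLP can replace the second layer, or at what cost.

\medskip
We answer both questions by measuring a transformer in the number of examples it can use. Our results are the following.
\begin{itemize}
\item One attention layer with $H$ heads is no better than the optimal learner with $O(H\log 2H)$ examples, however long the prompt is. More generally, a predictor with VC dimension $V$ across the input/label split is no better than the optimal learner with $O(V)$ examples, and this is sharp. (Section \ref{sec:fail})
\item With PE, $H$ heads can use $H-1$ examples. So one layer does perform ICL on $E_2$ once it has about $d$ heads. With noisy labels, matching two single-head layers takes $\Omega(D/\log D)$ heads. (Section \ref{sec:succeed})
\item With an output ReLU network of fixed depth, the number of usable examples is the total value dimension of the heads, up to a logarithm of the model size. (Section \ref{sec:mlp})
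\end{itemize}

These statements concern expressive power. The lower bounds apply to the outcome of any training procedure, but we do not claim that training finds our constructions.

\section{Related Works}

\paragraph{Theoretical studies} Von Oswald et al.\ \cite{oswald} connect linear attention to gradient descent and show that a first layer can merge neighboring tokens. They also linearize the softmax and cancel its offset with a second head, a device we reuse. For one softmax layer on $E_2$, the closest result we know is that of \cite{xing}.

\paragraph{Lower bounds for one layer} Communication arguments bound the product of heads, width and numerical precision, for example for the induction heads task \cite{sanford}. Kozachinskiy \cite{koz} and Kozachinskiy et al.\ \cite{split} remove the precision assumption. They split the attention sums between two groups of tokens and bound a VC dimension; see also \cite{dooley,index}. We take this idea from them. The main theorem of \cite{split} concerns exact computation of Boolean functions and bounds the model size up to a polynomial.

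Bounds on the number of heads alone are known for exact computation of discrete tasks \cite{tesfaye,raj}. Approximation bounds involving heads are known for retrieval and sparse-token tasks \cite{amsel,mousavi,yu}. To our knowledge, no earlier result bounds the regression risk on $E_2$ uniformly over prompt length, width and weights, even for one head.

\paragraph{Estimation under communication constraints} When two parties hold the two coordinates of Gaussian samples, $k$ bits of communication allow their correlation to be estimated with squared error of order $1/k$ and no better \cite{hadar}. Related Fisher information bounds appear in \cite{barnes}. Our Theorem \ref{thm:general} is an analogue for regression with VC dimension in place of bits. Kremer, Nisan and Ron \cite{knr} relate VC dimension to one-way communication under product distributions. In regression the inputs and labels are strongly dependent, and without noise their joint law is singular when $D>d$. Our proofs find independent variables inside this law. They use Dudley's chaining \cite{dudley} and the integration by parts behind the van Trees inequality \cite{gill}.

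\section{Notations and Architecture}

We write $c,C$ for positive absolute constants, which may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\paragraph{Data} Let $d\ge2$, $D\ge1$ and $\sigma\ge0$. Draw $x_1,\ldots,x_D,x_q\sim N(0,I_d)$, $\theta\sim N(0,I_d/d)$ and $\varepsilon\sim N(0,I_D)$ independently. Let $X$ have rows $x_i^\top$, and put $Y=X\theta+\sigma\varepsilon$. The setting of \cite{xing} is $\sigma=0$. The risk of a measurable predictor $f$ is
\[
R(f)=\E\big(f(X,Y,x_q)-x_q^\top\theta\big)^2 .
\]
The zero predictor has risk $1$.

We use two benchmarks. The first is the Bayes risk $R_n^*$, the smallest risk of any predictor given $n$ examples. The second is one gradient step on $n$ examples. With $\kappa=d+1+\sigma^2d$, it is
\begin{equation}\label{eq:gd}
f_n=\frac1{\kappa+n}\sum_{i=1}^n y_i\,x_i^\top x_q,\qquad R(f_n)=\frac{\kappa}{\kappa+n}.
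\end{equation}
The risk formula holds because, given $\theta$, the vector $y_ix_i$ has mean $\theta$ and total variance $(d+1)\|\theta\|^2+\sigma^2d$.

\paragraph{Transformer architecture} Let $Z=W_{in}E_2+P\in\R^{p\times(2D+1)}$, where $P$ is the PE, and let $z_q$ be the last column of $Z$. With $\phi$ the softmax, the \emph{standard} one-layer transformer computes
\begin{equation}\label{eq:standard}
o=z_q+\sum_{h=1}^H W_{V,h}\,Z\,\phi\big(Z^\top W_{KQ,h}\,z_q\big).
\end{equation}
It outputs either $W_{out}o$ or a ReLU network applied to $o$. The model of \cite{xing} has $H=1$ and the linear readout. The attention mask plays no role, since the query is the last token.

Our lower bounds cover a larger class. A \emph{one-layer transformer} is any predictor
\begin{equation}\label{eq:general}
f=g(a_1,\ldots,a_H),\qquad a_h=\frac{\sum_{t=1}^{2D+1}w_{h,t}\,v_{h,t}}{\sum_{t=1}^{2D+1}w_{h,t}}\in\R^{r_h}.
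\end{equation}
Here $w_{h,t}>0$ and $v_{h,t}\in\R^{r_h}$ are arbitrary measurable functions of $x_q$ and the $t$th column of $E_2$. The map $g$ is a ReLU network with $L$ hidden layers and $S$ hidden units in total, whose weights may depend on $x_q$. We call $r=\sum_hr_h\ge H$ the \emph{value dimension}. The transformer is \emph{attention-only} if $g$ is affine. In that case we absorb the readout into the values and take $r_h=1$ and $L=S=0$.

The form (\ref{eq:general}) contains (\ref{eq:standard}), with $r_h=\max\{1,\operatorname{rank}W_{V,h}\}$. It also covers rotary and relative PE, nonlinear token embeddings, and normalization before the attention. All arithmetic is exact.

\section{One Attention Layer + Positional Encoding}

\subsection{Why Few Heads Fail}\label{sec:fail}

For a positive integer $m$, define
\[
\ell(m)=\max\Big\{1-\frac md,\ \frac{\sigma^2d}{\sigma^2d+m}\Big\}.
\]

\begin{theorem}[Heads limit the number of usable examples]\label{thm:heads}
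There is an absolute constant $C$ such that the following holds with $m=\lceil CH\log(2H)\rceil$. For all $d\ge2$, $D\ge1$ and $\sigma\ge0$, every attention-only one-layer transformer $f$ with $H$ heads satisfies
\[
R(f)\ \ge\ \ell(m)\ \ge\ R^*_{4m}.
\]
\end{theorem}

For $H=1$ and $\sigma=0$, the risk is at least $1-O(1/d)$, with no assumption on the weights or the PE.

To see the reason, fix the query. Each head then depends on $X$ only through two numbers, its contributions to the numerator and to the denominator. So $X$ selects a function of $Y$ from a rational family with $2H$ parameters. The parameters may have unlimited precision, but the family has small VC dimension.

For $F:\Omega_1\times\Omega_2\to\R$, define
\[
\vc(F)=\sup_{s\in\R}\ \operatorname{VCdim}\big\{\{\omega_2:F(\omega_1,\omega_2)>s\}:\ \omega_1\in\Omega_1\big\}.
\]
For a predictor, let $V(f)=\sup_{x_q}\vc(f(\cdot,\cdot,x_q))$. This is a real-valued version of the split VC dimension of \cite{split}, taken at the split between inputs and labels.

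\begin{theorem}[VC dimension acts as a sample size]\label{thm:general}
There is an absolute integer $C_1$ such that every predictor $f$ with $V(f)\le V$, for a positive integer $V$, satisfies
\[
R(f)\ \ge\ \ell(C_1V)\ \ge\ R^*_{4C_1V}.
\]
\end{theorem}

Theorem \ref{thm:general} is sharp at every noise level, up to the value of $C_1$. Indeed, the Bayes predictor on $n\le D$ examples is linear in their $n$ labels, so it has $V(f)\le n+1$ and risk $R_n^*$.

The proofs are in Appendices \ref{app:corr}--\ref{app:vc}. The main tool is the inequality
\[
|\E[F\,a^\top b]|\le C\sqrt V\,\|F\|_2
\]
for functions $F(a,b)$ with $\vc(F)\le V$ and independent standard Gaussian vectors $a,b$. Cauchy--Schwarz would give their dimension in place of $V$. We apply it in two ways. With noise, we condition on $\theta$ and $X\theta$. The score for rotating $\theta$ is then an inner product between the unrevealed part of $X$ and the noise. Without noise, we condition on a basis of the column space of $X$. The target then becomes an inner product of two nearly independent vectors in $\R^d$, one determined by $X$ and the other by $Y$.

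The bound $1-m/d$ is informative only for large $d$. For the standard architecture, the next result also covers small $d$.

\begin{proposition}[Up to about $d/2$ heads]\label{prop:small}
Let $\nu=d-2H-1\ge1$, and let $m$ be as in Theorem \ref{thm:heads}. For all $D$ and $\sigma\ge0$, every standard attention-only transformer with $H$ heads has risk at least $\nu/(12(\nu+2m))$.
\end{proposition}

In particular, for one head and $d\ge4$ the risk is at least an absolute constant. For $H\le d/4$ it is at least $c/\log d$.

\subsection{Why Many Heads Succeed}\label{sec:succeed}

Suppose that PE confines a head to the two tokens of example $i$. Give the token $x_i$ the logit $-\delta x_i^\top x_q$ and the value $0$. Give the token $y_i$ the logit $0$ and the value $y_i$. For small $\delta$, the head returns
\[
\frac{y_i}{1+\exp(-\delta x_i^\top x_q)}=\frac{y_i}2+\frac\delta4\,y_i\,x_i^\top x_q+O(\delta^3).
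\]
Although the token $x_i$ has value zero, it changes the weight of $y_i$ through the normalization. One more head removes the terms $y_i/2$ for all examples at once.

\begin{theorem}[One example per head]\label{thm:upper}
For all $1\le n\le D$ and $\gamma>0$, some standard attention-only transformer with $H=n+1$ heads and embedding dimension $p=d+5$ has risk at most $\kappa/(\kappa+n)+\gamma$.
\end{theorem}

Combining this with Theorem \ref{thm:heads} gives the following. Both statements are proved in Appendix \ref{app:upper}.

\begin{corollary}[Optimal risk of one attention layer]\label{cor}
Let $R(H,D)$ be the infimum of the risk over attention-only one-layer transformers with $H$ heads.
\begin{enumerate}
\item If $\sigma=0$ and $D\ge d+2$, the smallest $H$ with $R(H,D)<1/2$ lies between $cd/\log d$ and $d+3$.
\item If $\sigma>0$ and $H\ge2$, then
\[
\frac{\sigma^2d}{\sigma^2d+\min\{CH\log H,\,D\}}\ \le\ R(H,D)\ \le\ \frac{\kappa}{\kappa+\min\{H-1,\,D\}}.
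\]
\end{enumerate}
\end{corollary}

\begin{remark}[Cost of removing a layer]
Two layers with one head each approximate $f_D$: the first copies $x_i$ to the token of $y_i$, and the second applies linear attention \cite{oswald,xing}. By Theorem \ref{thm:heads}, one attention layer reaches the risk of $f_D$ only if $m\ge D\sigma^2d/\kappa$. For fixed $\sigma>0$, this requires $\Omega(D/\log D)$ heads. By Theorem \ref{thm:upper}, $D+1$ heads come arbitrarily close.
\end{remark}

\section{One Attention Layer + MLP}\label{sec:mlp}

An MLP can multiply numbers that the attention layer has delivered separately. One wide head can then carry many examples, and the value dimension becomes the limiting resource.

\begin{theorem}[Value dimension replaces the number of heads]\label{thm:mlp}
Let $d\ge2$, $D\ge1$ and $\sigma\ge0$.
\begin{enumerate}
\item Every one-layer transformer satisfies $R(f)\ge\ell(m)\ge R_{4m}^*$, where
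\[
m=\big\lceil C\,r\,(L+1)\log\big(2r(S+1)\big)\big\rceil .
\]
\item For all $1\le n\le D$ and $0<\gamma\le1$, some standard transformer with $H=1$, $r=2n+1$, $p=d+2n+2$, $L=1$ and $S=O(n^2/\gamma^2)$ has risk at most $\kappa/(\kappa+n)+\gamma$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices \ref{app:vc} and \ref{app:upper}. Taking $\gamma=1/n$ shows that, for fixed $\sigma>0$, they match up to a factor $O(\log 2n)$. In the usual multi-head layout $r\le p$. A one-layer model of width $p$ with an MLP of fixed depth and polynomial size therefore uses $O(p\log p)$ examples.

\begin{remark}[Deeper models]
The proofs of Theorem \ref{thm:heads} and Theorem \ref{thm:mlp}(1) allow $w_{h,t}$ and $v_{h,t}$ to depend on all of $(X,x_q)$ for odd $t$, and on all of $(Y,x_q)$ for even $t$. Earlier layers therefore do not raise the ceiling unless they pass information between input tokens and label tokens.
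\end{remark}

\section{Conclusions}

The one-layer failure found in \cite{xing} survives arbitrary PE, width and weights, and it persists up to $cd/\log d$ heads. It ends at about $d$ heads. With noisy labels, the optimal risk is determined up to a logarithm for all $H$ and $D$.

Two gaps remain. First, we do not know whether the factor $\log 2H$ is necessary. It enters only through the VC bound of Lemma \ref{lem:vc}. Second, we do not determine the noiseless risk when $H$ is much larger than $d$. The quantity $V(f)$ cannot settle this, because least squares on $d$ noiseless examples has zero risk and $V(f)\le d+1$. Our analysis is also limited to Gaussian data, and it does not cover normalization after the attention layer.

\appendix
\bigskip
\noindent The appendix has four parts:
\begin{itemize}
\item Appendix \ref{app:corr}: the correlation inequality.
\item Appendix \ref{app:general}: lower bounds for general predictors.
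\item Appendix \ref{app:vc}: lower bounds for transformers.
\item Appendix \ref{app:upper}: constructions.
\end{itemize}
We repeatedly use three operations that do not increase $\vc(F)$: adding a constant to $F$, multiplying $F$ by a positive constant, and composing each argument with a map of its own.

\section{A Correlation Inequality}\label{app:corr}

We use Haussler's packing bound \cite{haussler}. Let $\mu$ be a probability measure and $0<\eta\le1$. If a family of measurable sets has VC dimension at most $V$ and its distinct members satisfy $\mu(B\triangle B')\ge\eta$, then it has at most $e(V+1)(2e/\eta)^V$ members.

\begin{lemma}\label{lem:corr}
Let $\omega_1\sim\mu_1$ and $\omega_2\sim\mu_2$ be independent. Let $a=a(\omega_1)$ and $b=b(\omega_2)$ be standard Gaussian vectors of the same dimension. If $F(\omega_1,\omega_2)$ is square integrable and $\vc(F)\le V$ with $V\ge1$, then
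\[
|\E[F\,a^\top b]|\le C_0\sqrt V\,\|F\|_2
\]
for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
\emph{Indicators.} Let $A$ be an event whose sections $A_{\omega_1}=\{\omega_2:(\omega_1,\omega_2)\in A\}$ form a family of VC dimension at most $V$. We show that
\begin{equation}\label{eq:ind}
|\E[1_A\,a^\top b]|\le C\sqrt V\,\mathbb P(A)^{3/4}.
\end{equation}
For measurable $B\subset\Omega_2$, put $\beta(B)=\E[b\,1_B]$. Then $\E[1_A\,a^\top b]=\E[a^\top\beta(A_{\omega_1})]$. A standard Gaussian has $L^8$ norm less than $2$, so H\"older's inequality in each direction gives
\begin{equation}\label{eq:holder}
\|\beta(B)-\beta(B')\|\le2\,\mu_2(B\triangle B')^{7/8}.
\end{equation}

For $j\ge1$, let $\mathcal N_j$ be a maximal $2^{-j}$-separated family of sections, listed in a fixed order. Haussler's bound gives $\log(|\mathcal N_j|+1)\le CVj$. For $j\ge0$, set $B_j(\omega_1)=\emptyset$ if $\mu_2(A_{\omega_1})\le2^{-j}$. Otherwise, let $B_j(\omega_1)$ be the first member of $\mathcal N_j$ within distance $2^{-j}$ of $A_{\omega_1}$. Then $B_0=\emptyset$ and $\mu_2(B_j\triangle A_{\omega_1})\le2^{-j}$ for all $j$. By (\ref{eq:holder}),
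\[
\beta(A_{\omega_1})=\sum_{j\ge1}\Delta_j,\qquad \Delta_j=\beta(B_j)-\beta(B_{j-1}),\qquad\|\Delta_j\|\le6\cdot2^{-7j/8}.
\]

The vector $\Delta_j$ ranges over a deterministic set $\mathcal D_j$ of at most $e^{CVj}$ vectors. The Gaussian tail bound and a union bound give
\[
\Big(\E\max_{z\in\mathcal D_j}|a^\top z|^4\Big)^{1/4}\le C\,2^{-7j/8}\sqrt{Vj}.
\]
Moreover, $\Delta_j=0$ unless $\mu_2(A_{\omega_1})>2^{-j}$. By Markov's inequality, this event has probability at most $2^j\mathbb P(A)$. H\"older's inequality now yields
\[
\E|a^\top\Delta_j|\le C\,2^{-7j/8}\sqrt{Vj}\,\big(2^j\mathbb P(A)\big)^{3/4}=C\sqrt{Vj}\,2^{-j/8}\,\mathbb P(A)^{3/4}.
\]
Summing over $j$ proves (\ref{eq:ind}).

\emph{General $F$.} Write $F=\int_0^\infty(1_{\{F>s\}}-1_{\{F\le-s\}})\,ds$. Taking complements preserves VC dimension, so (\ref{eq:ind}) applies to both events. Each has probability at most $\min\{1,\|F\|_2^2/s^2\}$. Since $\E|F\,a^\top b|<\infty$, Fubini's theorem gives
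\[
|\E[F\,a^\top b]|\le2C\sqrt V\int_0^\infty\min\{1,\|F\|_2/s\}^{3/2}\,ds=6C\sqrt V\,\|F\|_2.\qedhere
\]
\end{proof}

\section{Lower Bounds for General Predictors}\label{app:general}

Set $C_1=\lceil4C_0^2\rceil$. In the next two lemmas, the query is a fixed nonzero vector $q$, and $F(X,Y)$ satisfies $\vc(F)\le V$ with $V\ge1$.

\subsection{The Bound from Noise}

\begin{lemma}\label{lem:noisy}
Consider the regression model in dimension $k\ge2$, with $\theta\sim N(0,\tau^2I_k)$ and $\tau,\sigma>0$. Then
\[
\E(F-q^\top\theta)^2\ge\frac{\|q\|^2}{\tau^{-2}+C_1V\sigma^{-2}}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $\|q\|=1$. We may assume $F\in L^2$, since otherwise the risk is infinite. Put
\[
T=q^\top\theta,\qquad \alpha=\E[FT]/\tau^2,\qquad G=F-\alpha T .
\]
Then $\E[GT]=0$, so the risk equals $(1-\alpha)^2\tau^2+\|G\|_2^2$.

Consider the vector field $u(\theta)=\|\theta\|^2q-T\theta$. Direct calculation gives
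\[
u^\top\theta=0,\qquad\operatorname{div}u=-(k-1)T,\qquad\E\|u\|^2=(k-1)(k+2)\tau^4\le4(k-1)^2\tau^4.
\]
Let $\pi(\theta,X,Y)$ be the joint density. For fixed $(X,Y)$ it has Gaussian decay in $\theta$, and
\[
\nabla_\theta\log\pi=-\theta/\tau^2+X^\top\varepsilon/\sigma,\qquad\varepsilon=(Y-X\theta)/\sigma .
\]
The identity $\int\operatorname{div}_\theta(u\pi)\,d\theta=0$ therefore reads
\[
\E\big[(Xu)^\top\varepsilon-\sigma(k-1)T\ \big|\ X,Y\big]=0.
\]
Multiply by $F$ and take expectations. Since $\E[T\,(Xu)^\top\varepsilon]=0$, we obtain
\begin{equation}\label{eq:score}
\sigma(k-1)\,\alpha\tau^2=\E[G\,(Xu)^\top\varepsilon].
\end{equation}

Now condition on $\theta$ and $X\theta$. The remaining randomness consists of two independent objects, $X_\perp=X(I-\theta\theta^\top/\|\theta\|^2)$ and $\varepsilon$. The matrix $X$ is a function of $X_\perp$, the vector $Y$ is a function of $\varepsilon$, and $T$ is constant. Hence $G$, as a function of $(X_\perp,\varepsilon)$, has $\vc(G)\le V$. Because $u\perp\theta$, the vector $Xu=X_\perp u$ has conditional law $N(0,\|u\|^2I_D)$. Lemma \ref{lem:corr} gives
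\[
\big|\E[G\,(Xu)^\top\varepsilon\mid\theta,X\theta]\big|\le C_0\sqrt V\,\|u\|\ \E[G^2\mid\theta,X\theta]^{1/2}.
\]
By Cauchy--Schwarz and (\ref{eq:score}), it follows that $\sigma|\alpha|\le2C_0\sqrt V\,\|G\|_2$. The risk is thus at least
\[
(1-\alpha)^2\tau^2+\frac{\alpha^2\sigma^2}{C_1V}\ \ge\ \frac1{\tau^{-2}+C_1V\sigma^{-2}},
\]
where the last step minimizes over $\alpha$.
\end{proof}

\subsection{The Bound from Dimension}

\begin{lemma}\label{lem:noiseless}
In dimension $d\ge2$, with $\theta\sim N(0,I_d/d)$ and any $\sigma\ge0$,
\[
\E(F-q^\top\theta)^2\ge\frac{\|q\|^2}d\Big(1-\frac{C_1V}d\Big).
\]
\end{lemma}

\begin{proof}
Assume $C_1V<d$, since otherwise there is nothing to prove. Conditioning on $\varepsilon$ only shifts the second argument of $F$, so it suffices to treat $Y=X\theta$. Append examples that $F$ ignores, until there are $n\ge\max\{D,d\}$ of them. This changes neither the risk nor $\vc(F)$.

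\emph{Coordinates in the column space.} Let $\Sigma=X^\top X/n$. By rotation invariance, we can write
\[
X=\sqrt n\,UQ\,\Sigma^{1/2},
\]
where $U$, $Q$ and $\Sigma$ are independent, $U$ is a uniform $n\times d$ matrix with orthonormal columns, and $Q$ is a uniform $d\times d$ orthogonal matrix. Put $\xi=Q\Sigma^{1/2}\theta$ and $v=\Sigma^{-1/2}q$. Then
\[
Y=\sqrt n\,U\xi,\qquad q^\top\theta=(Qv)^\top\xi .
\]

\emph{Comparison with a product law.} Fix $0<\eta<1$, and let $\lambda=(1-\eta)/(1+\eta)$ and $t=\sqrt{(1-\eta)/d}$. Condition on $U$ and $\Sigma$, and suppose that all eigenvalues of $\Sigma$ lie in $[1-\eta,1+\eta]$. Given also $Q$, we have $\xi\sim N(0,Q\Sigma Q^\top/d)$. This covariance dominates $t^2I_d$ and has determinant at most $(t^2/\lambda)^d$. The density of $\xi$ is therefore at least $\lambda^{d/2}$ times that of $N(0,t^2I_d)$ at every point. As the loss is nonnegative,
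\begin{equation}\label{eq:dom}
\E[(F-q^\top\theta)^2\mid U,\Sigma]\ \ge\ \lambda^{d/2}\,\E\big(\widetilde F-t\|v\|\,e^\top b\big)^2 .
\end{equation}
Here $b\sim N(0,I_d)$ is independent of $Q$, the vector $e=Qv/\|v\|$ is uniform on the sphere, and
\[
\widetilde F(Q,b)=F\big(\sqrt n\,UQ\Sigma^{1/2},\ \sqrt n\,t\,Ub\big).
\]
In particular, $\vc(\widetilde F)\le V$. We may assume $\widetilde F\in L^2$, since otherwise the right side of (\ref{eq:dom}) is infinite.

\emph{Applying the correlation inequality.} Adjoin to the first argument an independent variable $\chi$, distributed as the length of a standard Gaussian vector in $\R^d$. Then $a=\chi e$ is standard Gaussian. Also $(\E\chi)^2\ge d-1\ge d/2$, because $\operatorname{Var}\chi\le1$. Lemma \ref{lem:corr} gives
\[
|\E[\widetilde F\,e^\top b]|=\frac{|\E[\widetilde F\,a^\top b]|}{\E\chi}\le\sqrt{C_1V/d}\ \|\widetilde F\|_2 .
\]
Expand the square in (\ref{eq:dom}), use $\E(e^\top b)^2=1$, and minimize over $\|\widetilde F\|_2$. The right side of (\ref{eq:dom}) is at least
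\[
\lambda^{d/2}\,t^2\|v\|^2\Big(1-\frac{C_1V}d\Big)\ \ge\ \lambda^{d/2+1}\,\frac{\|q\|^2}d\Big(1-\frac{C_1V}d\Big).
\]
The eigenvalue condition holds with probability tending to $1$ as $n\to\infty$, while the risk does not depend on $n$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Comparison with the Bayes Risk}

\begin{lemma}\label{lem:bayes}
For every positive integer $m$, we have $R^*_{4m}\le\ell(m)$.
\end{lemma}

\begin{proof}
Suppose first that $m\ge d/2$. Then $d+1\le3m$. Given $\theta$, least squares on $4m$ examples is unbiased and has mean squared error $\sigma^2d/(4m-d-1)$. This is at most $\rho=\sigma^2d/m$. Dividing the estimator by $1+\rho$ gives risk at most
\[
\frac{\rho^2+\rho}{(1+\rho)^2}=\frac{\sigma^2d}{\sigma^2d+m}.
\]

Now suppose that $m<d/2$, and let $B=\max\{d/2,\sigma^2d\}$. In this range $1-m/d\ge(d/2)/(d/2+m)$, so $\ell(m)\ge B/(B+m)$. Since $\kappa\le4B$, equation (\ref{eq:gd}) gives $R^*_{4m}\le\kappa/(\kappa+4m)\le B/(B+m)$.
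\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Condition on $x_q=q$. Apply Lemma \ref{lem:noiseless} and, if $\sigma>0$, Lemma \ref{lem:noisy} with $k=d$ and $\tau^2=1/d$. Averaging with $\E\|x_q\|^2=d$ gives $R(f)\ge\ell(C_1V)$. Lemma \ref{lem:bayes} gives the second inequality.
\end{proof}

\section{Lower Bounds for One-Layer Transformers}\label{app:vc}

We use the following count \cite[Theorem 8.3]{ab}. If $p_1,\ldots,p_M$ are polynomials of degree at most $H$ in $k\le M$ real variables, then the vector $(1_{\{p_i>0\}})_{i\le M}$ takes at most $2(2eMH/k)^k$ values. When $H\le k/2$, this is at most $(6M)^k$. The latter bound also holds trivially for $1\le M<k$.

The next lemma combines the splitting of \cite{koz,split} with the layerwise count of \cite{bhlm}.

\begin{lemma}\label{lem:vc}
Every one-layer transformer satisfies $V(f)\le C\,r\,(L+1)\log(2r(S+1))$.
\end{lemma}

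\begin{proof}
Fix $x_q$, a threshold $s$, and label vectors $Y^1,\ldots,Y^n$. Separating odd and even positions in (\ref{eq:general}) gives
\[
a_h=\frac{N_h(X)+N_h'(Y)}{B_h(X)+B_h'(Y)},\qquad B_h,B_h'>0.
\]
Thus $X$ enters only through $\zeta=(N_h,B_h)_{h\le H}\in\R^k$, where $k=r+H$ and $2H\le k\le2r$. Take any affine function of $(a_1,\ldots,a_H)$, evaluate it at $Y^i$, and multiply by the positive number $\prod_h(B_h+B_h'(Y^i))$. The result is a polynomial in $\zeta$ of degree at most $H$ with the same sign.

We partition the possible values of $\zeta$ one layer at a time. Suppose that the activation patterns of the earlier layers are fixed at all $n$ label vectors. Each preactivation of the next layer, at each $Y^i$, is then a fixed affine function of $(a_1,\ldots,a_H)$. After the last hidden layer, the same holds for the output minus $s$. Each of these $L+1$ stages involves at most $n(S+1)$ polynomials, so it splits each part into at most $(6n(S+1))^k$ parts.

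If the label vectors are shattered, we conclude that
\[
2^n\le\big(6n(S+1)\big)^{2r(L+1)}.
\]
Solving for $n$ and using $L\le S$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heads} and Theorem \ref{thm:mlp}(1)]
By Lemma \ref{lem:vc}, we can choose the constant in $m$ so that $m\ge C_1\max\{1,V(f)\}$. For attention-only transformers, take $r=H$ and $L=S=0$. Since $\ell$ is nonincreasing, Theorem \ref{thm:general} and Lemma \ref{lem:bayes} give $R(f)\ge\ell(m)\ge R^*_{4m}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
Fix $x_q$. In (\ref{eq:standard}), the logit and the scalar value that head $h$ assigns to the token $x_i$ are affine in $x_i$, with gradients that do not depend on $i$. Choose a subspace $K\subset\R^d$ of dimension $2H+1$ containing $x_q$ and these $2H$ gradients. The prediction depends on $X$ only through the projection $X_K$ of its rows onto $K$.

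Condition on the component $\theta_{K^\perp}$. Then
\[
Y=X_K\theta_K+\sigma'\varepsilon',\qquad \sigma'^2=\sigma^2+\|\theta_{K^\perp}\|^2,
\]
where $\varepsilon'$ is standard Gaussian and independent of $(X_K,\theta_K)$. The target is $x_q^\top\theta_K$. By Lemma \ref{lem:noisy} with $k=2H+1$ and $\tau^2=1/d$, the conditional risk is at least
\[
\frac{\|x_q\|^2}d\cdot\frac{d\sigma'^2}{d\sigma'^2+m}.
\]
The variable $d\|\theta_{K^\perp}\|^2$ is chi-squared with $\nu$ degrees of freedom. By the Paley--Zygmund inequality, it is at least $\nu/2$ with probability at least $1/12$. Averaging over $\theta_{K^\perp}$ and $x_q$ finishes the proof.
\end{proof}

\section{Constructions}\label{app:upper}

In both constructions, $W_{in}$ copies $E_2$ into the first $d+1$ coordinates and $P$ occupies the others. We write $\bar x_t\in\R^d$ and $\bar y_t\in\R$ for the two parts of column $t$ of $E_2$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
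Let $i=\lceil t/2\rceil$ be the example index of token $t$, so the query has index $D+1$. Use the four-dimensional PE $(1,i,i^2,1_{\{i\le n\}})$. Give token $t$ the logit
\[
-\Lambda(i-h)^2-\delta\,\bar x_t^\top x_q\quad\text{in head }h\le n,\qquad\qquad\Lambda\,1_{\{i\le n\}}\quad\text{in head }n+1 .
\]
These logits are bilinear in the embedded token and the embedded query, because the query has a constant coordinate.

Let $a_h$ be the average of $\bar y_t$ under the attention of head $h$. Let each $W_{V,h}$ be a multiple of the projection onto the label coordinate, and let $W_{out}$ read that coordinate. The residual $z_q$ then contributes zero. We choose the multiples so that the output is
\[
\frac4{\delta(\kappa+n)}\Big(\sum_{h=1}^na_h-n\,a_{n+1}\Big).
\]

As $\Lambda\to\infty$, we have $a_h\to y_h/(1+e^{-\delta x_h^\top x_q})$ for $h\le n$, and $a_{n+1}\to\frac1{2n}\sum_{i\le n}y_i$. The convergence holds in $L^2$, since $|a_h|\le\max_i|y_i|$. The limiting output is
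\[
\frac1{\kappa+n}\sum_{i=1}^ny_i\cdot\frac2\delta\tanh\Big(\frac{\delta\,x_i^\top x_q}2\Big).
\]
Because $|\tanh z|\le|z|$, this tends to $f_n$ in $L^2$ as $\delta\to0$. Choose $\delta$ small and then $\Lambda$ large, and apply (\ref{eq:gd}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For part 1, Theorem \ref{thm:heads} shows that risk below $1/2$ forces $m>d/2$, and hence $H\ge cd/\log d$. Theorem \ref{thm:upper} with $n=d+2$ gives $R(d+3,D)\le(d+1)/(2d+3)<1/2$.

For part 2, the upper bound is Theorem \ref{thm:upper} with $n=\min\{H-1,D\}$ and any unused heads set to zero. The lower bound combines Theorem \ref{thm:heads} with
\[
R(H,D)\ge R_D^*=\E\operatorname{tr}\big(dI+X^\top X/\sigma^2\big)^{-1}\ge\frac{\sigma^2d}{\sigma^2d+D},
\]
where the last step is Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mlp}(2)]
Define
\[
s_t=\frac{\bar x_t^\top x_q}{\sqrt d}+\frac{\bar y_t}{\sqrt{1+\sigma^2}}.
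\]
For $t\le2n$, the sixth moment of $s_t$ is bounded by an absolute constant. Moreover,
\begin{equation}\label{eq:squares}
f_n=\frac{c_n}4\sum_{i=1}^n\big[(s_{2i-1}+s_{2i})^2-(s_{2i-1}-s_{2i})^2\big],\qquad c_n=\frac{\sqrt{d(1+\sigma^2)}}{\kappa+n}\le\frac1{2\sqrt n}.
\end{equation}

\emph{The MLP.} For a positive integer $M$, let $\psi$ interpolate $z^2$ linearly at the multiples of $1/M$ in $[-M,M]$, and let it be constant outside that interval. It is a constant plus a linear combination of $2M^2+1$ ReLU units, and $|\psi(z)-z^2|\le(1+|z|^3)/M$. Replacing the squares in (\ref{eq:squares}) by $\psi$ gives a network $g_0$ with one hidden layer and
\[
\|g_0(s_1,\ldots,s_{2n})-f_n\|_2\le C\sqrt n/M.
\]
Some $M=O(\sqrt n/\gamma)$ makes this at most $\gamma/6$, with $O(n^2/\gamma^2)$ units.

\emph{The head.} Give the first $2n$ tokens one-hot positional codes. Add one coordinate equal to $1_{\{t>2n\}}$, which also serves as the constant coordinate of the query. Then $p=d+2n+2$. Use the logits $\delta s_t-\Lambda1_{\{t>2n\}}$. Let $W_V$ project onto the one-hot coordinates and the label coordinate, so that $r=2n+1$. The residual $z_q$ vanishes on these coordinates. Hence $o$ contains the attention weights $\pi_1,\ldots,\pi_{2n}$ and the average $\sum_j\pi_j\bar y_j$.

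For $t\le2n$, consider the linear function of $o$ given by
\[
\widehat s_t=\frac{2n}\delta\Big(\pi_t-\frac1n\sum_{i=1}^n\pi_{2i}\Big)+\frac2{\sqrt{1+\sigma^2}}\sum_j\pi_j\bar y_j .
\]
As $\Lambda\to\infty$, the attention weights tend to $\phi(\delta s_1,\ldots,\delta s_{2n})$ on the first $2n$ tokens and to zero elsewhere. Then let $\delta\to0$. The first term tends to $s_t-\frac1n\sum_is_{2i}$, and the second tends to $\frac1n\sum_is_{2i}$. Both successive limits hold in $L^2$ by dominated convergence. Indeed, $0\le\pi_t\le1$, $|\sum_j\pi_j\bar y_j|\le\max_i|y_i|$, and after the first limit $|\partial_\delta\pi_t|\le2\max_{j\le2n}|s_j|$.

Thus $\widehat s_t\to s_t$ in $L^2$. Since $g_0$ is Lipschitz, suitable $\delta$ and $\Lambda$ give $\|g_0(\widehat s\,)-f_n\|_2\le\gamma/3$. The map $o\mapsto g_0(\widehat s\,)$ still has one hidden layer. As $R(f_n)\le1$ and $\gamma\le1$, its risk is at most $(\sqrt{R(f_n)}+\gamma/3)^2\le R(f_n)+\gamma$.
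\end{proof}

\end{document}
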